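# One Event Suffices: A Shorter Proof of GeoRARE Profile Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate for a rarity profile has two tasks: it must contain the true profile, and it must be narrow where the data are informative. The main theorem of GeoRARE (Anonymous, under review) establishes both. Its proof uses one concentration event for the outcome laws and another for the cell counts, and yields probability $1-\alpha-\gamma_n$. This note shows that the count event is unnecessary. A correctly resolved cell already covers its signature, so each cell needs only one deviation requirement. Hoeffding's inequality, applied once at a count-dependent threshold, then gives every conclusion of the theorem with the same bands and constants. The probability improves to $1-\alpha$, and the two sufficient sample-size conditions reduce to one.

## 1 Introduction

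A confidence set can miss an outcome law and still report its structure correctly. If every law in the set has the true signature, the miss has no effect on a structural certificate. Coverage of the law is needed only in cells where the signature may remain ambiguous.

This distinction shortens the analysis of GeoRARE (Anonymous, under review), called the *source* below. Its Theorem 1 gives simultaneous bands for a profile $\Theta_\Psi(d,r)$ and bounds their width by the reference mass of poorly informed cells. The proof in its Appendix A first covers every cell law by Hoeffding's inequality. It next uses a multiplicative Chernoff bound to keep every count $N_{az}$ at least half its mean $n\pi_{az}$. It then intersects the two events and replaces the random box radii by deterministic ones. The count event costs

$$\gamma_n=\sum_{a,z}\exp(-n\pi_{az}/8).$$

**Contribution.** The proof given here asks poorly informed cells to cover their law and asks the other cells to resolve their signature. Both requirements follow from an upper bound on the same statistic, and each fails with probability at most $\alpha$ divided by the number of cells. One union bound finishes the probabilistic argument. The count event, its tail inequality, and the conversion of radii are removed, and $\gamma_n$ disappears with them.

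The source's proof is the closest earlier work and the only previous proof of this theorem known to me. The profile, the bands, the decision radius, and the deterministic passage from resolved cells to band width all come from it. Its weights are escort distributions (Abe, 2003). Treating deviations and counts on separate events is a common device. For example, Alquier & Doukhan (2026, Section 4.2) obtain a similar additive count term for dependent data. Kim & Lee (2026) and Souto & Diamantis (2026) develop inference for treatment effects on persistence silhouettes, which are a different target.

The tools used here are classical. The deviation bound is due to Hoeffding (1963). Conditioning on a binomial cell count and then averaging is familiar from partitioning estimates (Györfi et al., 2002, Chapter 4). The binomial generating function is also the starting point of the method of Chernoff (1952). What this note adds is the choice of threshold that lets resolution replace coverage within the same error budget.

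## 2 Structural targets and their confidence bands

The setting is that of the source. Observe $n$ iid units $(Z,A,Y)$ with $S$ contexts, $J$ treatments, and $M$ outcome categories. A *cell* is a pair $i=(a,z)$. There are $C=JS$ cells, with sampling probabilities $\pi_i>0$. Write $u_i\in\Delta_{M-1}$ for the law of $Y(a)$ given $Z=z$. Under consistency and $Y(a)\perp A\mid Z$, this is also the law of $Y$ in cell $i$.

A signature map $\Psi$ sends the simplex into a finite table of vectors with diameter $D_\Psi$. The signature and decision radius of cell $i$ are

$$s_i=\Psi(u_i),\qquad \rho_i=\inf\{\|v-u_i\|_\infty: v\in\Delta_{M-1},\ \Psi(v)\ne s_i\}. \tag{1}$$

If $\Psi$ is constant, every radius is infinite. Otherwise every radius lies in $[0,1]$.

Fix positive reference masses $p_{a|z}$ and $h_z$. For real $d,r$, let $q_d(a\mid z)\propto p_{a|z}^d$ and $\nu_r(z)\propto h_z^r$ be probability vectors in $a$ and $z$, respectively. The profile is

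$$\Theta_\Psi(d,r)=\sum_{z,a,b}\nu_r(z)q_d(a\mid z)q_d(b\mid z)D_{abz},\qquad D_{abz}=\|s_{az}-s_{bz}\|^2. \tag{2}$$

Fix $\alpha\in(0,1)$ and put $\ell=\log(2MC/\alpha)$. Cell $i$ has count $N_i\sim\mathrm{Binomial}(n,\pi_i)$ and empirical law $\hat u_i$, taken to be any fixed law when $N_i=0$. Its confidence set and feasible signatures are

$$\mathcal C_i=\{v\in\Delta_{M-1}:2N_i\|v-\hat u_i\|_\infty^2\le\ell\},\qquad \mathcal S_i=\Psi(\mathcal C_i). \tag{3}$$

For $N_i>0$, this is the source's box of radius $\sqrt{\ell/(2N_i)}$ within the simplex. For $N_i=0$, it is the entire simplex. It always contains $\hat u_i$.

For $a\ne b$, let $D^-_{abz}$ and $D^+_{abz}$ be the least and greatest values of $\|s-s'\|^2$ over $s\in\mathcal S_{az}$ and $s'\in\mathcal S_{bz}$. Put $D^\pm_{aaz}=0$. Substituting $D^-$ and $D^+$ for $D$ in (2) defines the bands $L_\Theta(d,r)$ and $U_\Theta(d,r)$.

## 3 A certification theorem without a count penalty

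As in the source, the poorly informed cells form the nonrandom set

$$\mathcal U_n=\{i:n\pi_i\rho_i^2\le4\ell\}. \tag{4}$$

**Theorem 1 (Coverage and resolution on one event).** *With probability at least $1-\alpha$, the following statements hold together.*

*(i) Every cell has $s_i\in\mathcal S_i$, and every cell outside $\mathcal U_n$ has $\mathcal S_i=\{s_i\}$.*

*(ii) For all real $d,r$, we have $L_\Theta\le\Theta_\Psi\le U_\Theta$ and*

$$
\begin{aligned}
U_\Theta-L_\Theta&\le\mathcal B_n(d,r):=D_\Psi^2\sum_z\nu_r(z)\Bigg[1-\Bigg\{\sum_{a:(a,z)\notin\mathcal U_n}q_d(a\mid z)\Bigg\}^2\Bigg]\\
&\le2D_\Psi^2\sum_{(a,z)\in\mathcal U_n}\nu_r(z)q_d(a\mid z).
\end{aligned}\tag{5}
$$

*(iii) For all real $d,r,\tau$, if $\Theta_\Psi>\tau+\mathcal B_n$ then $L_\Theta>\tau$. If $\mathcal U_n=\varnothing$, then $L_\Theta=\Theta_\Psi=U_\Theta$ everywhere.*

The source's Theorem 1 asserts band coverage with probability $1-\alpha$, and the resolution, width, and threshold conclusions with probability $1-\alpha-\gamma_n$. Both assertions follow from the statement above.

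The difference is visible when cells are rare. The source's factorial design includes $n=2{,}000$ and a cell of probability $.0025$, so $\gamma_n\ge e^{-5/8}>.53$. At $\alpha=.05$, its stated guarantee for (5) is below $.42$, whereas Theorem 1 gives $.95$. Restricting the source's count event to cells outside $\mathcal U_n$ would repair most of this numerical loss, but that argument would still need the second event and its tail bound.

**Corollary 2 (A single sufficient sample size).** *Suppose $\Psi$ is nonconstant, all radii are positive, and*

$$n\ge\max_i\frac{2}{\pi_i}\left(1+\frac1{\rho_i^2}\right)\log\frac{2MC}{\alpha}. \tag{6}$$

*Then, with probability at least $1-\alpha$, every signature is correctly resolved and $L_\Theta=\Theta_\Psi=U_\Theta$ everywhere.*

For constant $\Psi$, the conclusion holds at every sample size. Otherwise $2(1+\rho_i^{-2})\le4\rho_i^{-2}$. Taking $\alpha=\delta/2$ therefore recovers the source's Corollary 2 without its additional requirement $n>8\pi_i^{-1}\log(2C/\delta)$. For small radii, (6) also roughly halves the sufficient sample size. Appendix A proves both results.

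## 4 Signed contrasts and law coverage

Statement (i) places the true tuple of signatures in $\prod_i\mathcal S_i$. Every real function of that tuple consequently lies between its minimum and maximum over the product, even if the function is chosen after seeing the data. The signed-contrast bounds in the source's Proposition 4 use only this inclusion, so they hold on the event of Theorem 1.

That event does not require $u_i\in\mathcal C_i$ for cells outside $\mathcal U_n$. The source obtains this inclusion as an intermediate step, but it is not among the conclusions of its Theorem 1. If coverage of the laws themselves is wanted, inequality (7) below with $t=\ell$ and a union bound give it separately with probability at least $1-\alpha$.

## 5 Discussion and conclusion

The source controls a well-informed cell twice, through its law and through its count. Controlling its resolution directly is enough. The original argument was already short, and the table records the changes.

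| Component | Source proof | This proof |
|---|---|---|
| Tail inequalities | Hoeffding and multiplicative Chernoff | Hoeffding |
| Requirements per cell | Two | One |
| Use of the count distribution | Lower tail at half the mean | Generating function at one point |
| Box radii | Converted to deterministic bounds | Cancel against the threshold |
| Passage from cells to profile | Weighted pair count | Same |
| Failure bound | $\alpha+\gamma_n$ | $\alpha$ |

As in the source, the units are independent and the reference masses and signature map are fixed. The thresholds involve population radii, but they appear only in the proof and do not affect the computed bands. The source's rare-cell lower bound is a separate result and is not reproved here.

## AI use statement

This note, including its proofs, was written by an AI model. No result depends on simulation or software.

## References

Sumiyoshi Abe. Geometry of escort distributions. *Physical Review E*, 68:031101, 2003.

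Pierre Alquier and Paul Doukhan. Empirical concentration for chains with infinite memory. arXiv:2610.32265, 2026.

Anonymous. GeoRARE: Certified rarity profiles for structural causal effects. Under review at ICLR 2027.

Herman Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

László Györfi, Michael Kohler, Adam Krzyżak, and Harro Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Kwangho Kim and Hajin Lee. Topological causal effects. In *International Conference on Learning Representations*, 2026. arXiv:2603.02289.

Hugo G. Souto and Ioannis Diamantis. Uncertainty quantification for topological treatment effects. arXiv:2610.41593, 2026.

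## Guide to the appendices

Appendix A contains the proofs. Its only external input is Hoeffding's inequality: for $X\sim\mathrm{Binomial}(N,p)$ with $N\ge1$, and for $x>0$,

$$\mathbb P\{|X/N-p|\ge x\}\le2e^{-2Nx^2}.$$

Appendix B recalls the standard derivation.

## A Proof of Theorem 1 and Corollary 2

### A.1 One threshold per cell

Statement (i) always holds if $\Psi$ is constant, so assume it is not. Then $\rho_i\le1$ for all $i$.

Put $T_i=2N_i\|\hat u_i-u_i\|_\infty^2$. Given $N_i$, the outcomes in cell $i$ are iid with law $u_i$. Hoeffding's inequality over the $M$ coordinates gives

$$\mathbb P\{T_i\ge t\mid N_i\}\le2Me^{-t}\qquad\text{for every real }t, \tag{7}$$

the cases $t\le0$ and $N_i=0$ being trivial. Choose the threshold

$$t_i=\begin{cases}\ell,&i\in\mathcal U_n,\\ N_i\rho_i^2-\ell,&i\notin\mathcal U_n.\end{cases}$$

In both cases $\mathbb Ee^{-t_i}\le e^{-\ell}$. The first case is immediate. In the second, $e^{-x}\le1-x/2$ on $[0,1]$ and $n\pi_i\rho_i^2>4\ell$ give

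$$\mathbb Ee^{-N_i\rho_i^2}\le\mathbb E(1-\rho_i^2/2)^{N_i}=(1-\pi_i\rho_i^2/2)^n\le e^{-n\pi_i\rho_i^2/2}\le e^{-2\ell}. \tag{8}$$

Since $t_i$ is a function of $N_i$, averaging (7) yields $\mathbb P\{T_i\ge t_i\}\le2Me^{-\ell}=\alpha/C$. Hence, with probability at least $1-\alpha$, every cell has $T_i<t_i$. Work on this event.

If $i\in\mathcal U_n$, then $T_i<\ell$, so $u_i\in\mathcal C_i$ and $s_i\in\mathcal S_i$.

If $i\notin\mathcal U_n$, the triangle inequality and $(x+y)^2\le2x^2+2y^2$ show that every $v\in\mathcal C_i$ satisfies

$$N_i\|v-u_i\|_\infty^2\le2N_i\|v-\hat u_i\|_\infty^2+T_i<\ell+t_i=N_i\rho_i^2. \tag{9}$$

The strict inequality forces $N_i>0$ and $\|v-u_i\|_\infty<\rho_i$, so $\Psi(v)=s_i$. Since $\mathcal C_i$ is nonempty, $\mathcal S_i=\{s_i\}$. This proves (i).

### A.2 From cells to the profile

This deterministic step follows the source. By (i), $D^-_{abz}\le D_{abz}\le D^+_{abz}$. The weights in (2) are nonnegative, so $L_\Theta\le\Theta_\Psi\le U_\Theta$ for all $d,r$.

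Each gap $D^+_{abz}-D^-_{abz}$ is at most $D_\Psi^2$, and it vanishes when both cells are outside $\mathcal U_n$. In context $z$, such pairs have total weight $m_z^2$, where $m_z=\sum_{a:(a,z)\notin\mathcal U_n}q_d(a\mid z)$. Summing over contexts and using $1-m_z^2\le2(1-m_z)$ gives (5), which proves (ii).

Finally, (ii) gives $L_\Theta\ge\Theta_\Psi-\mathcal B_n$, and $\mathcal B_n=0$ when $\mathcal U_n$ is empty. This proves (iii). ∎

### A.3 The sufficient sample size

Use $t_i=N_i\rho_i^2-\ell$ in every cell. The inequality $e^{-x}\le1/(1+x)$ for $x\ge0$ and condition (6) give

$$\mathbb Ee^{-N_i\rho_i^2}\le\left(1-\frac{\pi_i\rho_i^2}{1+\rho_i^2}\right)^n\le\exp\left(-\frac{n\pi_i\rho_i^2}{1+\rho_i^2}\right)\le e^{-2\ell}.$$

With this in place of (8), Section A.1 shows that (9) holds in every cell with probability at least $1-\alpha$. On that event $\mathcal S_i=\{s_i\}$ for all $i$, so $D^-=D=D^+$ and both bands equal the profile. This proves Corollary 2. ∎

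## B The binomial case of Hoeffding's inequality

Let $g(\lambda)=\log(1-p+pe^\lambda)-\lambda p$ and $p_\lambda=pe^\lambda/(1-p+pe^\lambda)$. Then $g(0)=g'(0)=0$ and $g''(\lambda)=p_\lambda(1-p_\lambda)\le1/4$. Thus $g(\lambda)\le\lambda^2/8$ for every real $\lambda$. Since $\mathbb Ee^{\lambda(X-Np)}=e^{Ng(\lambda)}$, Markov's inequality at $\lambda=\pm4x$ gives

$$\mathbb P\{\pm(X/N-p)\ge x\}\le e^{Ng(\pm4x)-4Nx^2}\le e^{-2Nx^2}.$$

Adding the two tails proves the inequality. ∎
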